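# A Taxed-Leader Algorithm for Online Learning with Few Distinct Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction with expert advice, a learner follows one of $n$ experts in each of $T$ rounds and competes with the best expert in hindsight. We ask how many distinct experts it must ever follow. The best previous bound that we know comes from limiting the number of switches, and is $O(\ln n/\epsilon)$ for regret $\epsilon T$. We propose Follow the Taxed Leader (FTTL), which never follows more than $O(\ln n\cdot\ln(1/\epsilon))$ experts. We prove a matching lower bound whenever $n\ge 64\ln^2(1/\epsilon)$. In particular, the optimal regret $O(\sqrt{T\ln n})$ is attainable with $O(\ln n\ln T)$ experts instead of $O(\sqrt{T\ln n})$. FTTL earns negative regret whenever many experts compete for the lead, and spends it on reacting more slowly afterwards. For deterministic learners that divide their weight among experts, we also determine the exact leading constant.

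## 1 INTRODUCTION

Prediction with expert advice is the basic model of adversarial online learning [5]. Its minimax regret is $\Theta(\sqrt{T\ln n})$, and the standard algorithms attain this rate by moving freely among the experts. In applications, such movement has two kinds of cost.

The first is a *switching cost*, paid whenever the learner changes its expert. It is well understood [1, 7, 8]: regret $\epsilon T$ requires on the order of $\ln n/\epsilon$ switches.

The second is a *set-up cost*, paid once for each expert that is ever followed. For example, a prediction model can be scored on logged data for free, but it must be audited before its first deployment. Returning to an audited model costs nothing. The relevant resource is then the number of distinct experts followed.

A learner that makes $S$ switches follows at most $S+1$ experts, so optimal regret is possible with $O(\sqrt{T\ln n})$ of them. We know of no better bound, and of no earlier work that studies this trade-off directly. Polynomial growth in $T$ is unavoidable for any algorithm that samples from the usual exponential weights (Remark 2). We show that logarithmic growth is possible and necessary. Our contributions are as follows.

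- We give an algorithm with expected regret $\epsilon T$ that follows $O(\ln n\ln(1/\epsilon))$ experts on every run, for every $\epsilon$ down to the minimax rate. It also makes only $O(\ln n/\epsilon)$ switches in expectation.
- We prove a matching lower bound, which applies even if the number of experts is limited only in expectation.
- We show that with a set-up cost $c$ per expert, the minimax total of regret and cost is $\Theta(\sqrt{T\ln n}+c\ln n)$. Set-up costs as large as $\sqrt{T/\ln n}$ therefore do not change the minimax rate.
- For deterministic learners that play distributions, we show that the sum of the experts' peak weights can be held to $(1+o(1))\ln n\ln(1/\epsilon)$, and that the constant $1$ is optimal.

### 1.1 Related Work

**Limited Switching.** Follow the Perturbed Leader (FPL) of Kalai and Vempala [8] and Shrinking Dartboard of Geulen et al. [7] have optimal regret with $O(\sqrt{T\ln n})$ expected switches. Altschuler and Talwar [1] study hard switching budgets. They show that a budget $S=O(\sqrt{T\ln n})$ gives minimax regret of order $\min\{T,T\ln n/S\}$. Our algorithm builds on FPL, and Lemmas 1 and 2 adapt its be-the-leader and stability arguments.

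**Irrevocable Choices.** Awerbuch et al. [2] use randomized commitments to collect a fraction of the best option's gain. They observe that an option picked at an exponentially distributed threshold is likely to keep gaining, and Lemma 3 uses this idea. Their guarantees are multiplicative and do not give sublinear regret. Our deterministic learner uses a logarithmic potential familiar from online covering [4]. Doubling a scale parameter once enough gain has accumulated is a device of Streeter and McMahan [12].

**Small Pools of Experts.** Memory-bounded learners [11, 13] track few experts at a time, but may keep replacing them. Cohen and Mannor [6] keep a set of experts whose size depends on the covering structure of the losses, and which can be large in the worst case. In Mourtada and Maillard [10], the set of experts grows for reasons outside the learner's control.

**Peak Weights.** Zhang et al. [14] bound the sum of the peak weights of Hedge by a polylogarithm in multi-distribution learning. Their proof uses the fact that the opponent approximately best-responds in a fixed game. Theorem 5 holds for every loss sequence.

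Table 1 compares the guarantees up to constant factors.

**Table 1: Resources needed for expected regret $\epsilon T$**

| Algorithm | Switches | Distinct experts | Distinct experts at optimal regret |
|---|---|---|---|
| FPL [8], Shrinking Dartboard [7] | $\ln n/\epsilon$ | $\ln n/\epsilon$ | $\sqrt{T\ln n}$ |
| FTTL (Theorem 1) | $\ln n/\epsilon$ | $\ln n\ln(1/\epsilon)$ | $\ln n\ln(T/\ln n)$ |
| Lower bound ([1], Theorem 2) | $\ln n/\epsilon$ | $\ln n\ln(1/\epsilon)$ | $\ln n\ln(T/\ln n)$ |

## 2 PRELIMINARIES & NOTATIONS

**Notation.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Throughout, $B=2\ln n+3$.

### 2.1 Prediction with Expert Advice

Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^n$ are fixed in advance. In round $t$, the learner follows an expert $a_t\in[n]$, possibly chosen at random, and then observes $\ell_t$. Its regret and its number of distinct experts are
$$
\mathrm{Reg}=\sum_{t=1}^T\ell_t(a_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i),\qquad N=|\{a_1,\dots,a_T\}|.
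$$
The regret of an interval of rounds is measured against the best expert on that interval. If intervals partition $[T]$, then $\mathrm{Reg}$ is at most the sum of their regrets.

**Definition 1 (Expert budget).** We denote by $N^\star(n,T,\epsilon)$ the least $m$ for which some learner satisfies $N\le m$ with probability one and $\mathbb E[\mathrm{Reg}]\le\epsilon T$, on every loss sequence.

**Remark 1.** As with switching budgets, the losses must not depend on the learner's random choices. An adversary that gives loss $1$ exactly to the experts already followed forces $N=n$ or $\mathrm{Reg}=T-N$.

### 2.2 Fractional Learners

A *fractional learner* chooses a distribution $p_t$ on $[n]$ as a deterministic function of the past losses, and incurs loss $\langle p_t,\ell_t\rangle$. Since it is deterministic, its guarantees also hold against adaptive adversaries.

**Definition 2 (Peak mass).** The peak mass of a fractional learner is $U=\sum_i\max_{t\le T}p_t(i)$. We denote by $U^\star(n,T,\epsilon)$ the infimum of the worst-case peak mass over fractional learners whose regret is always at most $\epsilon T$.

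The marginals $p_t(i)=\Pr[a_t=i]$ of a randomized learner define a fractional learner with regret $\mathbb E[\mathrm{Reg}]$ and $U\le\mathbb E[N]$. Hence $U^\star\le N^\star$.

**Remark 2.** Consider Hedge with its usual rate $\eta=\sqrt{8\ln n/T}$, and let $w=\lceil\ln n/\eta\rceil$. For $i=1,2,\dots$, play $w$ rounds in which only expert $i$ has loss $0$, then $w$ rounds in which only expert $i$ has loss $1$, with all losses binary. The weight of each such expert reaches $1/2$. Every learner with these marginals therefore has $\mathbb E[N]=\Omega(\min\{n,\sqrt{T/\ln n}\})$.

## 3 ALGORITHM & MAIN RESULTS

We first describe one epoch of Follow the Taxed Leader, then the full algorithm and its guarantees.

### 3.1 Epoch Structure

An epoch has a scale $\lambda\ge1$ and an integer capacity $M\ge1$. We count time from the start of the epoch. Let $T'\le T$ be the number of remaining rounds, and let $L_t(i)$ be the loss of expert $i$ in the first $t$ of them.

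Draw independent exponential variables $Z_1,\dots,Z_n$ with mean $2\lambda$. For $0\le t\le T'$, define
$$
X_t(i)=L_t(i)-Z_i,\qquad \mathrm{lead}_t(i)=\min_{j\ne i}X_t(j)-X_t(i).
$$
An expert becomes a *candidate* once it comes within $\lambda$ of the lead. It is *taxed* once it leads by $\lambda$. The two sets are
$$
C_t=\{i:\mathrm{lead}_s(i)\ge-\lambda\text{ for some }0\le s\le t\},\qquad
D_t=\{i:\mathrm{lead}_s(i)\ge\lambda\text{ for some }0\le s\le t\},
$$
with $C_{-1}=D_{-1}=\emptyset$. A taxed expert carries a permanent penalty $\lambda$, and the *taxed leader* is
$$
b_t=\arg\min_i Y_t(i),\qquad Y_t(i)=X_t(i)+\lambda\mathbf 1\{i\in D_t\}.
$$
Ties have probability zero and are ignored. The epoch follows $b_{t-1}$ in rounds $t=1,\dots,\tau$, where
$$
\tau=\min\big(\{t\ge0:|C_t|>M\}\cup\{T'\}\big).
$$
We say that the epoch *overflows* if $\tau<T'$. In the analysis, all these quantities remain defined up to time $T'$.

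**Remark 3.** The tax makes the learner quicker to abandon an expert that it has already used. Its purpose is to earn negative regret, which pays for a larger scale in the next epoch.

### 3.2 Proposed Algorithm

> **Algorithm 1: Follow the Taxed Leader (FTTL)**
>
> **Input:** number of experts $n$, horizon $T$, target $\epsilon$.
>
> **Initialize:** $M=\lceil2eB\rceil$, $J=\lceil\log_2(2/\epsilon)\rceil$, and $\lambda_r=2^r\epsilon T/(2B)$ for $r\ge0$.
>
> 1. For $r=0,\dots,J-1$: if rounds remain, run an epoch with scale $\lambda_r$, capacity $M$ and fresh noise.
> 2. Follow expert $1$ in any rounds that still remain.

The algorithm takes $O(n)$ time per round and $O(n)$ time to start an epoch.

### 3.3 Main Results

**Theorem 1.** *Let $10\sqrt{B/T}\le\epsilon\le1$. On every loss sequence, FTTL has $\mathbb E[\mathrm{Reg}]\le\epsilon T$, and on every run*
$$
N\le1+\lceil2eB\rceil\,\lceil\log_2(2/\epsilon)\rceil .
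$$
*Its expected number of switches is at most $48B/\epsilon+J$.*

**Theorem 2.** *Let $k\ge2$ be an integer. Suppose $\epsilon<1/(6k)$, $n>2k^2\ln(1/\epsilon)$ and $\epsilon T\ge k^2\ln n$. Then*
$$
U^\star(n,T,\epsilon)\ \ge\ \frac{k-1}{k+2}\,\ln\frac{n}{2k^2\ln(1/\epsilon)}\,\ln\frac1{6k\epsilon}.
$$

Together, the two theorems determine the expert budget.

**Corollary 1.** *If $10\sqrt{B/T}\le\epsilon\le1/144$ and $n\ge64\ln^2(1/\epsilon)$, then*
$$
\tfrac1{16}\ln n\,\ln\tfrac1\epsilon\ \le\ N^\star(n,T,\epsilon)\ \le\ 25\ln n\,\ln\tfrac1\epsilon .
$$

The lower limit on $\epsilon$ is the unconstrained minimax rate, up to a constant. If the condition on $n$ fails, there are only $O(\ln^2(1/\epsilon))$ experts in the first place. Appendix C states and proves the following further results.

**Set-Up Costs** (Theorem 3). The minimax value of $\mathbb E[\mathrm{Reg}+cN]$ is $\Theta(\sqrt{T\ln n}+c\ln n)$. The factor $\ln(1/\epsilon)$ is absent because negative regret can offset a cost, whereas it cannot enlarge a budget.

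**High Probability** (Theorem 4). Regret $O(\sqrt{T\ln(n/\delta)})$ is attainable with probability $1-\delta$, again with polylogarithmically many experts.

**Exact Constants** (Theorem 5, Corollaries 2 and 3). We have $U^\star=(1+o(1))\ln n\ln(1/\epsilon)$. Moreover, $O(\ln n\ln^2T)$ experts suffice in expectation to match Hedge's regret bound $\sqrt{T\ln n/2}$ up to an additive $2$.

**Infinite Classes** (Corollary 4). A class of Littlestone dimension $d$ can be learned agnostically with regret $O(\sqrt{dT\ln T})$ using $O(d^2\ln^2T)$ distinct predictors.

## 4 ANALYSIS

This section outlines the proofs of Theorems 1 and 2. The appendices contain the full proofs.

### 4.1 An Epoch with Many Candidates Has Negative Regret

The tax is charged only to the current leader. In the be-the-leader argument, the learner therefore absorbs every tax, while the comparator absorbs at most one. Removing the taxes from both sides leaves a term $-\lambda|D_\tau|$ in the regret bound (Lemma 1).

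Raising $Z_i$ by $2\lambda$ turns a candidate into a taxed expert and costs a factor $1/e$ in probability. It creates no other candidates, so the argument survives the stopping rule (Lemma 3). Finally, a tax takes only two values, so the taxed leader is nearly as stable as the leader of FPL (Lemma 2). Together these facts give
$$
\mathbb E[\text{regret of the epoch}]\le\lambda B+\frac{12T}\lambda-\frac{\lambda M}{e}\Pr[\text{overflow}].
$$

### 4.2 Negative Regret Pays for the Next Epoch

With $M\ge2eB$, the negative term cancels the term $2\lambda B$ in the bound for the next epoch. Only the first such term survives, and the stability terms form a geometric series. After $J$ doublings, the negative term covers the trivial regret bound $T$, and the learner can stop adapting.

### 4.3 Every Scale Requires New Experts

For the lower bound, the adversary lets a fresh group of experts gain and eliminates them gradually. A learner that keeps up must place peak mass of order $\ln n$ on the group. It can decline only if it has enough spare regret. The adversary makes the game slightly longer than that allowance, which then grows by at most a constant factor. Raising the allowance from $\epsilon T$ to order $T$ thus costs peak mass of order $\ln n\ln(1/\epsilon)$.

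## 5 CONCLUSION

We showed that regret $\epsilon T$ requires $\Theta(\ln n\ln(1/\epsilon))$ distinct experts when $n\ge64\ln^2(1/\epsilon)$. The dependence on $1/\epsilon$ is exponentially smaller than for switches, and FTTL attains both optimal orders at once. We have not determined the leading constant of $N^\star$, its exact order for smaller $n$, or the optimal dependence of the budget on $\delta$.

# Supplementary Materials

## A REGRET OF ONE EPOCH

Fix the starting round of an epoch, so that the noise $Z$ is the only source of randomness. Let $K=|\{s\in[T']:b_s\ne b_{s-1}\}|$. The form of the exponential density gives the following fact.

**Shift property.** Let $I\subseteq[n]$. If adding $2\lambda$ to $Z_i$ for every $i\in I$ maps an event $E$ into an event $E'$, then $\Pr[E]\le e^{|I|}\Pr[E']$.

**Lemma 1 (Be the taxed leader).** *For each $s\ge0$, the expert $b_s$ also minimizes $Y_s^-(i)=X_s(i)+\lambda\mathbf 1\{i\in D_{s-1}\}$. Moreover, for all $t\le T'$,*
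$$
\sum_{s=1}^t\ell_s(b_{s-1})-\min_iL_t(i)\le\max_iZ_i+\lambda+K-\lambda|D_t| .
$$

*Proof.* At most one expert has a positive lead, so at most one is newly taxed at time $s$. If none is, then $Y_s=Y_s^-$. If expert $i$ is, then for all $j\ne i$,
$$
Y_s^-(i)+\lambda=Y_s(i)=X_s(i)+\lambda\le X_s(j)\le Y_s^-(j)=Y_s(j).
$$
So $i$ minimizes both functions. In either case, the first claim holds and
$$
Y_s(b_s)=Y_s^-(b_s)+\lambda\big(|D_s|-|D_{s-1}|\big).
$$
We have $Y_0^-(b_0)=-\max_iZ_i$. For $s\ge1$,
$$
Y_s^-(b_s)=Y_{s-1}(b_s)+\ell_s(b_s)\ge Y_{s-1}(b_{s-1})+\ell_s(b_s).
$$
Summing over $s$ gives
$$
Y_t(b_t)\ge-\max_iZ_i+\sum_{s=1}^t\ell_s(b_s)+\lambda|D_t|.
$$
On the other hand, $Y_t(b_t)\le Y_t(i)\le L_t(i)+\lambda$ for every $i$. Replacing each $\ell_s(b_s)$ by $\ell_s(b_{s-1})$ increases the sum by at most $K$. ∎

**Lemma 2 (Stability).** *We have $\mathbb E[K]\le12T/\lambda$.*

*Proof.* Fix $s\ge1$ and drop the time index $s-1$ from $X$, $Y$ and $\mathrm{lead}$. Suppose $b_{s-1}=i$ and $b_s=j\ne i$. By Lemma 1, $j$ minimizes $Y+\ell_s$. Therefore $\min Y=Y(i)\le Y(j)\le Y(i)+1$. Since $Y-X$ takes values in $\{0,\lambda\}$ and $\lambda\ge1$, this implies
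$$
\max\{X(i),X(j)\}\le\min X+2\lambda,\qquad |X(i)-X(j)|\in G:=[0,1]\cup[\lambda-1,\lambda+1].
$$
Let $E_{ij}$ be the event that these two conditions hold. It does not involve the taxes.

Adding $2\lambda$ to $Z_i$ and $Z_j$ maps $E_{ij}$ into the event that $i$ and $j$ have the two smallest values of $X$ and that their difference lies in $G$. These events are almost surely disjoint for different unordered pairs. On each of them, some expert has its lead in $G$. By the shift property,
$$
\Pr[b_s\ne b_{s-1}]\le e^2\sum_i\Pr[\mathrm{lead}(i)\in G].
$$

Given the other coordinates of $Z$, we have $\mathrm{lead}(i)=Z_i-z$ for a constant $z$. The density of $Z_i$ on $[z,\infty)$ is at most $\Pr[Z_i\ge z]/(2\lambda)$. The set $G\subseteq[0,\infty)$ has length at most $3$, so
$$
\Pr[\mathrm{lead}(i)\in G]\le\frac3{2\lambda}\Pr[\mathrm{lead}(i)\ge0].
$$
The probabilities on the right sum to $1$ over $i$, and $3e^2/2<12$. ∎

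**Lemma 3 (Candidates get taxed).** *We have $\mathbb E|D_\tau|\ge e^{-1}\,\mathbb E\min\{M,|C_{T'}|\}$.*

*Proof.* Let $A_i$ be the event that, for some $s\in\{0,\dots,T'\}$,
$$
i\in C_s\setminus C_{s-1}\quad\text{and}\quad|C_{s-1}|\le M-1 .
$$
If $|C_{T'}|<M$, then $A_i$ holds for every $i\in C_{T'}$. Otherwise it holds for every $i\in C_s$, where $s$ is the first time with $|C_s|\ge M$. Thus $\sum_i\mathbf 1\{A_i\}\ge\min\{M,|C_{T'}|\}$.

Take a noise vector in $A_i$, with corresponding time $s$, and add $2\lambda$ to $Z_i$. Mark the resulting quantities with a tilde. The lead of $i$ rises by $2\lambda$, so $i\in\widetilde D_s$. No other expert's lead rises at any time. Hence $\widetilde C_{s-1}\subseteq C_{s-1}\cup\{i\}$, and this set has at most $M$ elements. It follows that $\widetilde\tau\ge s$, so $i\in\widetilde D_{\widetilde\tau}$.

The shift property gives $\Pr[A_i]\le e\Pr[i\in D_\tau]$. Summing over $i$ proves the lemma. ∎

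**Lemma 4 (One epoch).** *An epoch follows at most $\min\{M,|C_{T'}|\}$ experts. Its expected regret is at most*
$$
\lambda B+\frac{12T}\lambda-\frac\lambda e\,\mathbb E\min\{M,|C_{T'}|\}.
$$

*Proof.* For every $j$, we have $X_t(b_t)\le Y_t(b_t)\le Y_t(j)\le X_t(j)+\lambda$. So $b_t\in C_t$, and all experts followed lie in $C_{\tau-1}$. This set has at most $M$ elements and is contained in $C_{T'}$.

Next, $\mathbb E\max_iZ_i=2\lambda\sum_{j=1}^n1/j\le2\lambda(1+\ln n)$. Hence $\mathbb E\max_iZ_i+\lambda\le\lambda B$. Apply Lemma 1 at $t=\tau$, take expectations, and use Lemmas 2 and 3. ∎

## B THE ELIMINATION GAME

In the lower bounds, it is convenient to use gains, where gain equals one minus loss. Fix a fractional learner, a group of $g\ge1$ experts, and integers $k\ge2$ and $w\ge1$. Put $h=\lceil(k-1)\ln(1+g/k)\rceil$.

The *elimination game* is a variant of the usual halving adversary. It has $h$ stages of $w$ rounds, so its length is $\Lambda=hw$. Initially the whole group survives. In each round, the survivors gain $1$ and all other experts gain $0$. After a stage with $g_j$ survivors, the adversary removes the $\lceil g_j/k\rceil$ survivors with the largest peak weights so far.

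**Lemma 5.** *Some expert in the group gains $\Lambda$ during the game. If the learner gains $x$ during the game, then the peak mass of the group is at least*
$$
\Big(1-\frac1k\Big)\ln\Big(1+\frac gk\Big)\,\frac x\Lambda .
$$

*Proof.* Since $\lceil g_j/k\rceil\le(g_j+k-1)/k$, we have $g_{j+1}+k-1\ge(1-1/k)(g_j+k-1)$. Using $1-1/k\ge e^{-1/(k-1)}$ and the definition of $h$,
$$
g_h+k-1>\frac{g+k-1}{1+g/k}\ge k-1 .
$$
So some expert survives into the last stage and gains $\Lambda$.

Let $x_j$ be the learner's gain in stage $j$. In some round of that stage, the survivors have total weight at least $x_j/w$. Their peaks therefore sum to at least $x_j/w$, and the removed experts carry at least a $1/k$ share of this sum. The removed sets are disjoint, so the peak mass of the group is at least $x/(wk)=(h/k)(x/\Lambda)$. ∎

## C PROOF OF MAIN RESULTS

### C.1 Proof of Theorem 1

Since $\epsilon^2T\ge100B$, we have $\lambda_0\ge50/\epsilon\ge1$. By Lemma 4, each epoch follows at most $M$ experts. Hence $N\le JM+1$.

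For $r<J$, let $q_r$ be the probability that epoch $r$ is run. Let $q_J$ be the probability that rounds remain after the last epoch. Then $q_0=1$, and $q_{r+1}$ is the probability that epoch $r$ is run and overflows. An overflow implies $|C_{T'}|>M$.

Each epoch uses fresh noise, so Lemma 4 applies conditionally on its starting round. Since $M/e\ge2B$, the expected regret of epoch $r$ is at most
$$
q_r\lambda_rB+\frac{12T}{\lambda_r}-q_{r+1}\frac{\lambda_rM}e\ \le\ q_r\lambda_rB-q_{r+1}\lambda_{r+1}B+\frac{12T}{\lambda_r}.
$$
The rounds after the last epoch contribute at most $q_JT\le q_J\lambda_JB$. The sum telescopes:
$$
\mathbb E[\mathrm{Reg}]\le\lambda_0B+\frac{24T}{\lambda_0}=\frac{\epsilon T}2+\frac{48B}\epsilon\le\epsilon T .
$$

By Lemma 2, the expected number of switches inside epochs is at most $24T/\lambda_0=48B/\epsilon$. At most $J$ more occur at the ends of epochs. ∎

### C.2 Proof of Theorem 2

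Fix a fractional learner whose regret is always at most $\epsilon T$. Its regret is then at most $\epsilon T$ after every prefix, because the adversary can fill the remaining rounds with zero gains.

Let $Q=\lfloor2k\ln(1/\epsilon)\rfloor$, and form $Q$ disjoint groups of $g=\lfloor n/Q\rfloor\ge1$ experts. With $h$ as in Appendix B, the assumptions give
$$
1+\frac gk\ge\frac n{Qk}\ge\frac n{2k^2\ln(1/\epsilon)},\qquad h\le k\ln n\le\frac{\epsilon T}k .
$$

**Construction.** The adversary plays blocks $r=1,2,\dots$ and maintains a number $\sigma_r\ge\epsilon T$, starting from $\sigma_1=\epsilon T$. The following invariant holds before block $r$:

- All experts in unused groups have the maximal cumulative gain, which we call $H_r$.
- The learner's cumulative gain is at most $H_r+\sigma_r-\epsilon T$.

If $\sigma_r>T/(6k)$, the adversary stops and plays zero gains to the end. Otherwise it plays the elimination game on group $r$ with $w=\lceil(1+1/k)\sigma_r/h\rceil$. Since $h\le\sigma_r/k$, the length $\Lambda_r$ of this game satisfies
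$$
(1+1/k)\sigma_r\le\Lambda_r\le(1+2/k)\sigma_r .
$$
Let $x_r$ be the learner's gain in the game. Some expert now has cumulative gain $H_r+\Lambda_r$. The regret guarantee therefore forces $x_r\ge\Lambda_r-\sigma_r\ge\sigma_r/k$.

The block ends with $\Lambda_r$ rounds in which the unused groups gain $1$ and all other experts gain $0$. The learner gains at most $\Lambda_r$ in these rounds. The invariant is restored with
$$
H_{r+1}=H_r+\Lambda_r,\qquad\sigma_{r+1}=\sigma_r+x_r\ge(1+1/k)\sigma_r .
$$

**Feasibility.** The numbers $\sigma_r$ grow geometrically, so the number of blocks is at most $1+(k+1)\ln\frac1{6k\epsilon}\le2k\ln\frac1\epsilon$. There are thus enough groups. There are also enough rounds, because the total length of the blocks is
$$
\sum_r2\Lambda_r\le4\sum_r\sigma_r\le4(k+1)\frac T{6k}\le T .
$$

**Peak mass.** For each block,
$$
\frac{x_r}{\Lambda_r}\ge\frac k{k+2}\cdot\frac{x_r}{\sigma_r}\ge\frac k{k+2}\ln\frac{\sigma_{r+1}}{\sigma_r}.
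$$
By the stopping rule, these logarithms sum to at least $\ln\frac1{6k\epsilon}$. Summing Lemma 5 over the disjoint groups proves the theorem. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $k=2$. Its conditions hold, and we have $n/(8\ln(1/\epsilon))\ge\sqrt n$ and $1/(12\epsilon)\ge\epsilon^{-1/2}$. This gives the lower bound. For the upper bound, the assumptions imply $\ln(1/\epsilon)\ge4.96$ and $\ln n\ge7.36$. Hence $J\le1.85\ln(1/\epsilon)$ and $M\le13.3\ln n$, and Theorem 1 applies. ∎

### C.3 Result for Set-Up Costs

**Theorem 3.** *Let $T\ge B$ and $0\le c\le T/\ln n$. Some learner satisfies*
$$
\mathbb E[\mathrm{Reg}+cN]\le7\sqrt{BT}+ecB
$$
*on every loss sequence. Every learner has $\mathbb E[\mathrm{Reg}+cN]=\Omega(\sqrt{T\ln n}+c\ln n)$ on some loss sequence.*

*Proof.* Run one epoch with $M=n$ and $\lambda=ec+\sqrt{12T/B}$. It cannot overflow. Since $\lambda/e\ge c$, Lemma 4 gives
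$$
\mathbb E[\mathrm{Reg}+cN]\le\lambda B+12T/\lambda\le ecB+2\sqrt{12BT}.
$$

For the lower bound, play the elimination game against the learner's marginals with $g=n$, $k=2$ and $w=\lfloor T/h\rfloor$, followed by zero gains. Since $h\le B\le T$, we have $\Lambda\ge T/2$. With $\alpha=x/\Lambda\in[0,1]$, Lemma 5 gives
$$
\mathbb E[\mathrm{Reg}+cN]\ge(1-\alpha)\frac T2+\alpha\,\frac c2\ln\Big(1+\frac n2\Big)\ge\frac{c\ln n}4 .
$$
The classical bound $\mathbb E[\mathrm{Reg}]=\Omega(\sqrt{T\ln n})$ holds on another sequence. It follows by playing $\lfloor\log_2n\rfloor$ independent two-expert games of equal length in succession [5]. The larger of the two bounds is at least half their sum. ∎

### C.4 Result with High Probability

**Theorem 4.** *There is a universal constant $c_0$ with the following property. Let $\delta\in(0,1)$ and $c_0\sqrt{\ln(n/\delta)/T}\le\epsilon\le1$, and put $J=\lceil\log_2(2/\epsilon)\rceil$. Some learner always has $N=O(J\ln n\,\ln(2J/\delta))$, and has $\mathrm{Reg}\le\epsilon T$ with probability at least $1-\delta$.*

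*Proof.* Set
$$
V_r=\frac{2^r\epsilon T}{178},\qquad\lambda_r=\frac{V_r}B,\qquad M=\lceil3000B\rceil,\qquad\kappa_r=\Big\lceil44\ln\frac{4(r+1)^2}\delta\Big\rceil .
$$
If $c_0$ is large enough, then for every $r\ge0$ we have $\lambda_r\ge1$, $12T/\lambda_r\le V_r$ and $\sqrt{T\ln\kappa_r/2}\le V_r$.

**The learner.** Phase $r=0,1,\dots$ simulates $\kappa_r$ independent copies of an epoch with scale $\lambda_r$ and capacity $M$. A copy that overflows follows expert $1$ from then on. In each round, the learner follows a copy drawn afresh from Hedge over the copies, tuned for horizon $T$. On every prefix of the phase, Hedge's weighted loss exceeds the best copy's loss by at most $\sqrt{T\ln\kappa_r/2}\le V_r$ [5, Theorem 2.2].

The phase *closes* as soon as some copy has regret at most $-179V_r$ in it. This requires $179V_r\le T$, so there are at most $J$ phases. Hence $N\le1+M\sum_{r<J}\kappa_r$, as claimed.

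**Good copies.** Call a copy *good* if both of the following hold:

- $\max_iZ_i+\lambda_r+K\le88V_r$.
- The copy does not overflow, or $|D_\tau|\ge M/11$.

The left side of the first condition has mean at most $2V_r$. By Markov's inequality, that condition fails with probability at most $1/44$.

The second condition holds with probability at least $1/22$. This is clear if the overflow probability is at most $1/2$. Otherwise Lemma 3 gives $\mathbb E|D_\tau|\ge M/(2e)\ge2M/11$, and the claim follows from $|D_\tau|\le|C_{\tau-1}|+1\le2M$.

Each copy is thus good with probability at least $1/44$. By a union bound, every phase has a good copy with probability at least $1-\delta/2$.

**Regret.** On this event, consider Hedge's weighted loss. A phase $r$ that closes has regret at most $-178V_r=-89V_{r+1}$. By Lemma 1, a good copy with $|D_\tau|\ge M/11$ has regret at most $88V_r-272V_r$ at time $\tau$, which closes the phase. So in a final phase that never closes, a good copy does not overflow, and the phase has regret at most $89V_r$. The total over all phases is at most $89V_0=\epsilon T/2$.

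Given the noise of all copies, the learner's draws are independent. By Hoeffding's inequality, with probability at least $1-\delta/2$ they add at most $\sqrt{T\ln(2/\delta)/2}\le\epsilon T/2$ to the regret. ∎

### C.5 Exact Constants

**Theorem 5.** *Let $\xi\in(0,1]$ and $\rho>0$, and suppose $\sqrt{T\ln n/2}+\rho\le T$. Some fractional learner satisfies, on every loss sequence,*
$$
\mathrm{Reg}\le\sqrt{T\ln n/2}+\rho,\qquad U\le1+\big((1+\xi)\ln n+1\big)\ln\frac{4T}{\xi\rho}.
$$

*Proof.* The learner runs Hedge, but slows the growth of any weight that exceeds its previous peak.

**The learner.** Let $\eta=\sqrt{8\ln n/T}$, $\Gamma=(1+\xi)\ln n$ and $\beta_1=\rho/\Gamma$. Let $p_1=u_1$ be uniform. After round $t$, put $\theta_t=\eta\beta_t/(1+\eta\beta_t)$ and
$$
v_t(i)=\frac{p_t(i)e^{-\eta\ell_t(i)}}{W_t},\qquad p_{t+1}(i)=\min\big\{v_t(i),\,u_t(i)^{\theta_t}v_t(i)^{1-\theta_t}\big\}.
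$$
Here $W_t>0$ is the unique number that makes $p_{t+1}$ sum to $1$. It exists by continuity and monotonicity. Then set
$$
u_{t+1}(i)=\max\{u_t(i),p_{t+1}(i)\},\qquad\Delta_t=\sum_i\big(u_{t+1}(i)-u_t(i)\big),\qquad\beta_{t+1}=\beta_t\Big(1+\frac{\Delta_t}\Gamma\Big).
$$

**Regret.** Let $y_t(i)=\ln(u_{t+1}(i)/u_t(i))\ge0$. Checking the cases $v_t(i)\le u_t(i)$ and $v_t(i)>u_t(i)$ gives
$$
W_t\,p_{t+1}(i)\,e^{\eta\beta_ty_t(i)}=p_t(i)\,e^{-\eta\ell_t(i)}.\tag{1}
$$
If $y_t(i)>0$, then $p_{t+1}(i)=u_{t+1}(i)$. The inequality $a\ln(a/b)\ge a-b$ therefore gives $\langle p_{t+1},y_t\rangle\ge\Delta_t$.

Sum (1) over $i$. Jensen's inequality on the left and Hoeffding's lemma on the right give
$$
\ln W_t+\eta\beta_t\Delta_t\le-\eta\langle p_t,\ell_t\rangle+\eta^2/8 .
$$
Next, take logarithms in (1) for a fixed $i$ and sum over $t$. Since $p_1(i)=1/n$ and $p_{T+1}(i)\le1$,
$$
\sum_t\ln W_t\ge-\ln n-\eta\sum_t\ell_t(i)-\eta\sum_t\beta_ty_t(i).
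$$
The sequence $\beta_t$ is nondecreasing and $\sum_ty_t(i)\le\ln n$. Also, $\sum_t\beta_t\Delta_t=\Gamma(\beta_{T+1}-\beta_1)$. Combining these facts for the best expert $i$ gives
$$
\mathrm{Reg}\le\frac{\ln n}\eta+\frac{\eta T}8+\beta_{T+1}\ln n-\Gamma(\beta_{T+1}-\beta_1)=\sqrt{T\ln n/2}+\rho-\xi\beta_{T+1}\ln n .\tag{2}
$$

**Peak mass.** Since $\mathrm{Reg}\ge-T$, inequality (2) gives $\xi\beta_{T+1}\ln n\le2T$. Hence $\beta_{T+1}/\beta_1\le4T/(\xi\rho)$. Because $\Delta_t\le1$, we have $\ln(1+\Delta_t/\Gamma)\ge\Delta_t/(\Gamma+1)$. Therefore
$$
U\le1+\sum_t\Delta_t\le1+(\Gamma+1)\ln\frac{\beta_{T+1}}{\beta_1},
$$
which proves the theorem. ∎

**Corollary 2.** *Let $\epsilon\to0$, with $\epsilon\ge\sqrt{2\ln n/T}$ and $\ln\ln(1/\epsilon)=o(\ln n)$. Then*
$$
U^\star(n,T,\epsilon)=(1+o(1))\ln n\,\ln(1/\epsilon).
$$

*Proof.* Consider the ratio of $U^\star$ to $\ln n\ln(1/\epsilon)$. For each fixed $\xi$, Theorem 5 with $\rho=\epsilon T/2$ bounds its limit superior by $1+\xi$. For each fixed $k$, the conditions of Theorem 2 eventually hold, since $\epsilon T\ge2\ln n/\epsilon$. So its limit inferior is at least $(k-1)/(k+2)$. Let $\xi\to0$ and $k\to\infty$. ∎

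**Corollary 3.** *If $\sqrt{T\ln n/2}+1\le T$, then some learner has $\mathbb E[\mathrm{Reg}]\le\sqrt{T\ln n/2}+2$ and $\mathbb E[N]=O(\ln n\ln^2T)$.*

*Proof.* Compute $p_t$ as in Theorem 5 with $\rho=\xi=1$. Draw independent standard exponential variables $\zeta_1,\dots,\zeta_n$ once. In round $t$, the minimizer of $\zeta_i/p_t(i)$ has law $p_t$, and the minimum value is a standard exponential variable.

Follow the minimizer if the minimum is at most $\ln T$, and follow expert $1$ otherwise. The second case has probability $1/T$ in each round, so it adds at most $1$ to the expected regret. An expert $i\ne1$ is followed only if $\zeta_i\le\ln T\cdot\max_tp_t(i)$. Hence $\mathbb E[N]\le1+U\ln T$. ∎

### C.6 Result for Infinite Classes

**Corollary 4.** *Consider online binary classification on a fixed sequence of $T\ge2$ examples, where the learner commits to a predictor before each example. For a class of Littlestone dimension $d\ge1$, some learner has expected regret $O(\sqrt{dT\ln T})$ and always uses $O(d^2\ln^2T)$ distinct predictors. These predictors need not belong to the class.*

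*Proof.* By [9], there is a deterministic algorithm that makes at most $d$ mistakes on every realizable sequence and changes its predictor only after a mistake. Following [3], create one expert for each set of at most $d$ rounds. That expert runs the algorithm and reports a mistake to it exactly in those rounds. If the reports become inconsistent with the class, the expert keeps its current predictor.

There are at most $(T+1)^d$ experts, and each uses at most $d+1$ predictors. Every hypothesis in the class agrees with some expert in all but $d$ rounds. Apply Theorem 1 with $\epsilon=10\sqrt{B/T}$. If this value exceeds $1$, a single fixed predictor already meets the stated regret bound. ∎
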